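# The Cost of the Control Arm in Counterfactually Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactually safe reinforcement learning penalizes an action for the harm it causes relative to a reference action. The ranking of two treatments then depends on the outcome law of a third action, which may be a poor one. We determine what this costs when $N$ individuals are treated in sequence. Consider a Markov decision process with $S\ge2$ states, $K\ge3$ actions, outcomes in $[0,1]$, geometric follow-up of mean $H$, penalty weight $\beta\in(0,1]$, and a known Gaussian copula with correlation $\rho\in[0,1]$. For $N\ge H^3S^4K^3/\beta^4$, the minimax cumulative regret under the harm-rate penalty is, up to absolute constants,
$$
\min\left\{\beta HN,\ \ H\Big(\frac{\beta^2S}{1-\rho}\Big)^{1/3}N^{2/3}+\beta\sqrt{\frac{HSKN}{1-\rho}}\right\}.
$$
The usual $\sqrt N$ regret is therefore impossible, and regret is linear under rank preservation. We extend this rate to concave measures of harm and prove an offline lower bound. For one-step problems with at least three actions, we also identify all continuous monotone penalties that escape the $N^{2/3}$ barrier. No nonzero penalty on losses alone is among them.

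## 1. Introduction

A policy with a high average outcome can leave many individuals worse off than standard care would. Li, Wu and Shi (2026) address this in reinforcement learning (RL) by subtracting from the outcome a multiple of the *harm rate*, the probability that the chosen action does worse than a reference action for the same individual. They identify this probability through a copula, estimate it from offline data, and run fitted Q-iteration on the adjusted outcomes. Their regret bound consists of standard RL terms and a first-stage term governed by an assumed uniform estimation rate.

This construction suggests that counterfactual safety is a change of reward, to be handled by any RL algorithm at little statistical cost. We ask how far that view can be taken. In ordinary RL, an action's reward can be learned by taking that action. An action's harm can only be learned by also taking the reference action, which we call the *control*.

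### 1.1 Motivation

Consider one decision, independent potential outcomes, and penalty weight one.

| Action | Outcome | Harm rate | Mean utility |
|---|---|---|---|
| Control | $0.4$ with probability $p$, otherwise $0$ | $0$ | $0.4p$ |
| Surgery | $0.2$ with probability $1/4$, otherwise $1$ | $p/4$ | $0.8-p/4$ |
| Drug | $0.7$ | $0$ | $0.7$ |

Suppose $p=0.4\pm\varepsilon$ with $\varepsilon$ small. The control is far worse than both treatments, so a standard bandit algorithm would soon abandon it. Yet surgery is optimal exactly when $p<0.4$, and only control patients carry information about $p$. The learner must either assign about $\varepsilon^{-2}$ patients to the control or lose about $N\varepsilon$ by guessing. At $\varepsilon=N^{-1/3}$, both choices cost order $N^{2/3}$.

### 1.2 Contribution

We first turn this observation into a minimax rate for finite Markov decision processes (MDPs) with bounded outcomes and at least three actions. The result covers a class of concave penalties containing both the harm rate and the harm value of Li, Wu and Shi. Beyond a polynomial sample-size threshold, the upper and lower bounds match in every parameter, with no logarithmic gap. The $N^{2/3}$ lower bound for the harm rate persists with two actions and unit-variance Gaussian outcomes when the discount factor is at least $1/2$.

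Second, we determine the statistical effect of the copula correlation. For arbitrary marginals on $[0,1]$, the plug-in harm rate based on $k$ observations per action has error $O(\{k(1-\rho)\}^{-1/2})$. The factor $(1-\rho)^{-1/2}$ also appears in a lower bound for every offline policy learner. At $\rho=1$, no learner is uniformly consistent.

Finally, we ask whether another penalty would avoid the cost. In one-step problems with at least three actions and a continuous monotone penalty, regret $o(N^{2/3})$ is possible in exactly two cases. Either the utility of the individual treatment effect is linear, or it is exponential and $\rho=0$.

### 1.3 Related Work

Kallus (2022) and Wu et al. (2024) bound the harm rate when it is not identified. He and Li (2026) study copula-based identification and estimation for ordinal outcomes. Our objective is that of Li, Wu and Shi (2026), whose guarantees are offline upper bounds. We know of no earlier lower bound or cumulative regret analysis for it.

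Ordinary finite MDPs admit square-root regret (Jaksch et al., 2010). So do bandits in which each arm is scored by a Lipschitz functional of its own distribution (Kock et al., 2022). Our score involves two arms, and this changes the exponent.

The exponent $2/3$ is the familiar consequence of having to pay for information in partial monitoring (Cesa-Bianchi et al., 2006; Bartók et al., 2014). Our lower bounds use that mechanism. Huh et al. (2026) use costly informative actions in a lower bound for logistic bandits with a counterfactual fairness constraint, which is the closest causal result we know. What is new here is the sharp rate for harm penalties in MDPs, its dependence on the copula, and the classification of penalties.

We also draw on several classical ideas. The algorithm combines optimism with bonuses tuned to the horizon, in the spirit of Audibert and Bubeck (2009). Its analysis uses weighted empirical processes (Shorack and Wellner, 1986). At $\rho=1$ the empirical harm rate is Galton's rank-order statistic, whose irregularity is known (del Barrio et al., 2022). The classification uses a local version of the argument that translation invariance forces linear or exponential utility (Pfanzagl, 1959; Pratt, 1964).

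*Paper Organization.* Section 2 gives the model. Section 3 presents the lower bounds, the algorithm and the classification. Section 4 discusses limitations. All proofs are in the Supplementary Material.

## 2. Statistical Framework

The MDP has $S$ states, actions $\{0,\dots,K-1\}$, a fixed initial distribution and discount factor $\gamma\in[0,1)$. Action $0$ is the control, and $H=1/(1-\gamma)$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. Unless stated otherwise, $c$ and $C$ are positive absolute constants, and $\asymp$ hides only such constants.

**Assumption 1 (Data Generating Process).** Given the past and $(X_t,A_t)=(x,a)$, the law of the outcome and next state $(Y_t,X_{t+1})$ depends only on $(x,a)$. Its marginals are a distribution $F_{x,a}$ on $[0,1]$ and a transition law $P(\cdot\mid x,a)$. Both are unknown and otherwise arbitrary.

### 2.1 Counterfactual Harm

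Let $(Z,Z')$ be standard normal variables, jointly Gaussian with correlation $\rho$. Put $\eta=\sqrt{1-\rho^2}$.

**Assumption 2 (Gaussian Copula).** The correlation $\rho\in[0,1]$ is known. Given $X_t=x$, for $a\ne0$ the potential outcomes $(Y_t(a),Y_t(0))$ have the law of $\big(F_{x,a}^{-1}(\Phi(Z)),F_{x,0}^{-1}(\Phi(Z'))\big)$.

For a known penalty function $\psi$, the harm of a treatment law $F$ relative to a control law $G$ is
$$
h(F,G)=\mathbb E\,\psi\big(G^{-1}(\Phi(Z'))-F^{-1}(\Phi(Z))\big).
$$

**Assumption 3 (Concave Penalty).** The function $\psi$ is nondecreasing, vanishes on $(-\infty,0]$, is concave on $(0,\infty)$, and equals one on $[1,\infty)$.

The harm rate corresponds to $\psi(t)=\mathbb I(t>0)$. The harm value corresponds to $\psi(t)=t$ on $[0,1]$.

### 2.2 Problem Definition

Fix $\beta\in(0,1]$ and let $r(x,a)$ be the mean of $F_{x,a}$. The mean utility and the value of a policy are
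$$
R(x,a)=r(x,a)-\beta\,h(F_{x,a},F_{x,0})\,\mathbb I(a\neq0),\qquad J(\pi)=\mathbb E^\pi\sum_{t\ge0}\gamma^tR(X_t,A_t).
$$
Let $J^*$, $V^*$ and $Q^*$ denote the optimal values, and let $\pi^*$ be a deterministic stationary optimal policy.

Individuals $1,\dots,N$ are treated one after another. After each step, the learner observes the outcome and next state, and the individual exits independently with probability $1-\gamma$. Thus $J(\pi)$ is an individual's expected total utility. The policy $\pi_i$ for individual $i$ may be randomized and history dependent, and may use all earlier data. The minimax regret is
$$
\mathcal R_N=\inf_{\text{learners}}\ \sup_{\text{models}}\ \sum_{i=1}^N\mathbb E\{J^*-J(\pi_i)\}.
$$

The rates are expressed through the modulus
$$
\omega(\varepsilon)=\varepsilon\,\frac{\psi(\varepsilon\vee\eta)}{\varepsilon\vee\eta}\quad(\varepsilon>0),\qquad \omega(0)=0 .
$$
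It equals $\min(1,\varepsilon/\eta)$ for the harm rate and $\min(1,\varepsilon)$ for the harm value. By concavity, $\omega$ is continuous and nondecreasing on $(0,\infty)$, and $\omega(\varepsilon)/\varepsilon$ is nonincreasing. Hence
$$
\omega(t)\le\omega(\varepsilon)\max(1,t/\varepsilon).\tag{1}
$$
Since $\omega(1)=1$, whenever $\beta N\ge S$ there is a unique $\varepsilon_*\in(0,1]$ with
$$
\Gamma:=S/\varepsilon_*^2=\beta N\omega(\varepsilon_*).\tag{2}
$$
This equation balances the number of control observations against the loss from the remaining uncertainty.

## 3. Limits of Counterfactually Safe Learning

### 3.1 Lower Bounds

We begin with the quality of a single learned policy.

**Theorem 1 (Offline Lower Bound).** Suppose Assumptions 1–3 hold, $S\ge2$, $K\ge3$ and $n_0\ge S$. Consider any scheme, adaptive or not, that collects finitely many transitions, with an expected number of control observations at most $n_0$ in every model. For any policy $\hat\pi$ computed from these data, there is a model in which
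$$
\mathbb E\{J^*-J(\hat\pi)\}\ge c\,\beta H\,\omega\big(\sqrt{S/n_0}\big).
$$

For the harm rate, the bound has order $\beta H\min\{1,\sqrt{S/((1-\rho)n_0)}\}$, however much data is available on the treatments.

With indicator features and uniform sampling, our models satisfy the linearity, completeness, coverage and boundedness conditions of Li, Wu and Shi, with constants free of $\rho$. The first-stage term in their Theorem 1 therefore cannot be dropped. At $\rho=1$, the value used in their simulations, the worst-case loss does not tend to zero. Their margin condition does not help here: in the models used in the proof, every nonzero action gap is at least $\beta\Phi(-1)/2$, whatever $n_0$ is.

We next charge the learner for the data it collects.

**Theorem 2 (Regret Lower Bound).** Suppose Assumptions 1–3 hold, $S\ge2$, $K\ge3$ and $\beta N\ge S$. Then
$$
\mathcal R_N\ge c\Big\{H\Gamma+\beta HN\,\omega\big(\sqrt{SK/(HN)}\big)\Big\}.
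$$
The first term remains a lower bound even if the transitions and all treatment laws are known.

The first term is the cost of learning the control, and the second is the cost of learning the treatments. In a sequential problem, the first needs neither a third action nor unusual marginals.

**Proposition 1 (Binary Gaussian Models).** Take the harm-rate penalty, $K=2$, $S\ge4$ and $\gamma\ge1/2$. Replace bounded outcomes by Gaussian outcomes with variance one and means in $[0,28]$. Then the bound of Theorem 1 holds for $n_0\ge S$, and $\mathcal R_N\ge cH\Gamma$ for $\beta N\ge S$.

### 3.2 A Matching Algorithm

The upper bound rests on a stability property of $h$. To obtain the right dependence on $\rho$, we use a distance that gives extra weight to the tails. Write $\bar v=\min(v,1-v)$ and define
$$
\Lambda(v)=\int_0^v\bar t^{\,-1/5}\,dt,\qquad d(F,F')=\sup_y|\Lambda(F(y))-\Lambda(F'(y))|.
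$$

**Proposition 2 (Harm Estimation).** Under Assumption 3 and for $\rho\in[0,1]$, all distributions on $[0,1]$ satisfy
$$
|h(F',G')-h(F,G)|\le11\,\omega(d(F,F'))+11\,\omega(d(G,G')).
$$
The empirical distribution $\hat F_k$ of $k$ independent draws from $F$ satisfies $\mathbb E\,d(\hat F_k,F)^4\le C/k^2$.

By (1), the plug-in harm has mean error at most $C\omega(k^{-1/2})$. No density or continuity condition is needed.

The algorithm takes the control at each state an initial number of times and then at a small fixed frequency. Let $m$ be the smallest power of two that is at least $\varepsilon_*^{-2}$, where $1$ counts as a power of two. Set
$$
\ell=\frac{HN}{Sm},\qquad M=\frac{HN}{SK},\qquad \Omega(t)=H\sqrt S\,t+11\beta\omega(t),
$$
$$
\Omega_0=\Omega(M^{-1/2}),\qquad b_k=\Omega_0\{1+(M/k)^{3/4}\}.
$$

**Algorithm 1 (Optimism with Scheduled Controls).** Before each step, do the following.

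1. Let $n(x,a)$ count earlier uses of $(x,a)$. If it is positive, let $k(x,a)$ be the largest power of two not exceeding it. Form the empirical estimates $\hat F_{x,a}$, $\hat r(x,a)$ and $\hat P(\cdot\mid x,a)$ from the first $k(x,a)$ observations, and put
$$
\hat R(x,a)=\hat r(x,a)-\beta\,h(\hat F_{x,a},\hat F_{x,0})\,\mathbb I\{a\ne0,\ n(x,0)\ge m\}.
$$
2. With $\hat Q(x,a)=H$ for unused pairs, solve
$$
\hat Q(x,a)=\hat R(x,a)+b_{k(x,a)}+\gamma\hat P\hat V(x,a),\qquad \hat V(x)=\min\{H,\max_a\hat Q(x,a)\}.
$$
3. Let $x$ be the current state and $v(x)$ the number of earlier unforced steps at $x$. If $n(x,0)<m+v(x)/\ell$, take action $0$ and call the step *forced*. Otherwise take an action maximizing $\hat Q(x,\cdot)$.

Because $\hat R(x,0)\ge0$, Step 2 defines a contraction of $[0,H]^S$ and so has a unique solution there.

**Theorem 3 (Regret Upper Bound).** Suppose Assumptions 1–3 hold and $\beta N\ge S$. In every model, the expected regret of Algorithm 1 is at most
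$$
C\Big\{H\Gamma+\beta HN\,\omega\big(\sqrt{SK/(HN)}\big)+H^{3/2}S\sqrt{KN}\Big\}.
$$

The first two terms match Theorem 2. The third pays for learning the transitions and mean outcomes, and is eventually dominated.

**Corollary 1 (Minimax Rate).** Suppose Assumptions 1–3 hold, $S\ge2$, $K\ge3$ and $N\ge H^3S^4K^3/\beta^4$. Then
$$
\mathcal R_N\asymp H\Gamma+\beta HN\,\omega\big(\sqrt{SK/(HN)}\big).
$$
In particular:

(a) For the harm rate,
$$
\mathcal R_N\asymp\min\left\{\beta HN,\ \ H\Big(\frac{\beta^2S}{1-\rho}\Big)^{1/3}N^{2/3}+\beta\sqrt{\frac{HSKN}{1-\rho}}\right\},
$$
which is read as $\beta HN$ when $\rho=1$.

(b) For the harm value, $\mathcal R_N\asymp H(\beta^2S)^{1/3}N^{2/3}$ for every $\rho\in[0,1]$.

(c) For $\rho=1$ and $\psi(t)=t^\alpha$ on $(0,1]$, with $\alpha\in[0,1]$, the regret has order $N^{2/(2+\alpha)}$ as $N\to\infty$ with the other parameters fixed.

The two harm measures thus behave differently as $\rho\to1$. The harm rate becomes unlearnable, while the rate for the harm value is unaffected.

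### 3.3 Further Discussion on the Penalty

We now drop Assumption 3 and allow penalties that also reward gains.

**Theorem 4 (Classification of Penalties).** Suppose Assumptions 1–2 hold with $S=1$, $\gamma=0$ and $K\ge3$. Let $\psi$ be continuous and nondecreasing on $[-1,1]$ with $\psi(0)=0$. Put $u(t)=t-\beta\psi(-t)$, and let $N\to\infty$ with everything else fixed.

(a) If $u$ is linear, or if $\rho=0$ and $u(t)=\kappa(1-e^{-\lambda t})/\lambda$ for some $\kappa>0$ and $\lambda\ne0$, then $\mathcal R_N=O(\sqrt{N\log N})$.

(b) In every other case, $\liminf_N N^{-2/3}\mathcal R_N>0$.

Here $u$ is the utility of the individual treatment effect. A penalty on losses alone has $u(t)=t$ for $t\ge0$, so it falls under (b) unless it is identically zero.

## 4. Discussion

A learner that accounts for counterfactual harm must keep using the control after learning that the control is inferior. The minimax rate is attained by scheduling order $\Gamma$ control observations. For the harm rate, this number grows like $(1-\rho)^{-1/3}$ until it reaches $\beta N$. The copula correlation therefore matters for trial design as well as for sensitivity analysis.

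These are worst-case results, and particular models can be much easier. The matching bounds assume finite state spaces, $\beta\le1$, and known $\rho$ and $N$. We have not optimized the threshold in Corollary 1, which comes from a simple treatment of the transitions. Theorem 4(b) is only a lower bound, and Corollary 1(c) shows that larger exponents occur in the MDP setting.

# Supplementary Material

## S1. Stability of Counterfactual Harm

**Proof of Proposition 2.** By the triangle inequality, it suffices to change one argument at a time. We first change $G$, and write $\varepsilon=d(G,G')>0$.

*Threshold penalties.* Suppose $\eta>0$. At $u=\Phi(z)$ and $v=\Phi(z')$, the copula density satisfies
$$
c_\rho(u,v)=\frac{\varphi((z'-\rho z)/\eta)}{\eta\,\varphi(z')}\le\frac{e^{z'^2/2}}{\eta}\le\frac1{\eta\bar v}.
$$
By symmetry it is also at most $1/(\eta\bar u)$. Hence $c_\rho(u,v)\le\eta^{-1}\bar u^{-4/5}\bar v^{-1/5}$.

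For $t\ge0$, the probability that the control outcome exceeds the treatment outcome by more than $t$ is
$$
\int_0^1\int_{G(F^{-1}(u)+t)}^1c_\rho(u,v)\,dv\,du.
$$
Replacing $G$ by $G'$ changes this by at most
$$
\frac{\varepsilon}{\eta}\int_0^1\bar u^{-4/5}\,du\le\frac{10\varepsilon}{\eta}.\tag{S1}
$$

*Concave penalties.* Let $a=\varepsilon\vee\eta$, $\psi_1(t)=\psi(t\wedge a)$ and $\psi_2=\psi-\psi_1$. By concavity, $\psi_2$ is Lipschitz with constant $\psi(a)/a$. Since $\Lambda'\ge1$,
$$
\int_0^1|G^{-1}-G'^{-1}|=\int_0^1|G-G'|\le\varepsilon.
$$
So the contribution of $\psi_2$ changes by at most $\omega(\varepsilon)$.

If $\varepsilon\ge\eta$, the contribution of $\psi_1$ changes by at most $\psi(\varepsilon)=\omega(\varepsilon)$. If $\varepsilon<\eta$, write $\psi_1$ as a mixture of the functions $\mathbb I(\cdot>t)$, $t\ge0$, with total mass $\psi(\eta)$. Then (S1) bounds the change by $10\varepsilon\psi(\eta)/\eta=10\omega(\varepsilon)$.

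To change $F$, exchange the roles of $u$ and $v$. The inner integral then ends at a left limit of $F$, which is also controlled by $d$. The rest is identical.

*Empirical distributions.* We have $\bar t^{\,-1/5}\le t^{-1/5}+(1-t)^{-1/5}$ and $|w^{4/5}-v^{4/5}|\le|w-v|v^{-1/5}$. These give $|\Lambda(w)-\Lambda(v)|\le C|w-v|\bar v^{-1/5}$. Represent $\hat F_k$ as $U_k\circ F$, where $U_k$ is a uniform empirical distribution function. Then
$$
d(\hat F_k,F)\le C\sup_{0<v<1}|U_k(v)-v|\,\bar v^{-1/5}.
$$
The process $(U_k(v)-v)/(1-v)$ is a martingale. For $b\le1/2$, Doob's inequality and the binomial fourth moment give
$$
\mathbb E\sup_{v\le b}|U_k(v)-v|^4\le C(b^2/k^2+b/k^3)\le Cb/k^2.
$$
The weighted supremum over $(b/2,b]$ therefore has fourth moment at most $Cb^{1/5}/k^2$. Sum over $b=2^{-j}$, $j\ge1$, and treat $v>1/2$ by symmetry. ∎

The next lemma shows that the modulus is attained by laws that are hard to distinguish. Let $g(z)=\Phi(z)/8$. Let $f(z)=g(z)$ for $z\le-1$ and $f(z)=1$ otherwise. Write $G_t$ for the law of $g(Z+t)$ and $F_t$ for the law of $f(Z+t)$. Within either family, laws whose parameters differ by $\varepsilon$ have Kullback–Leibler divergence at most $\varepsilon^2/2$, by data processing.

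**Lemma S1.** For $0<\varepsilon\le1$, both $h(F_0,G_\varepsilon)-h(F_0,G_0)$ and $h(F_{-\varepsilon},G_0)-h(F_0,G_0)$ are at least $c\,\omega(\varepsilon)$.

**Proof.** We have $h(F_s,G_t)=\mathbb E\psi(g(Z'+t)-f(Z+s))$, so both differences have nonnegative integrands. We may therefore restrict each to an event of constant probability.

For the first, condition on $Z=z\in[-2,-1]$ and put $D=Z'-z$ and $\chi(t)=\psi(g(z+t)-g(z))$. For the second, condition on $Z'=z\in[-2,-1]$ and put $D=z-Z$ and $\chi(t)=\psi(g(z)-f(z-t))$.

In both cases, $D$ is normal with variance $\eta^2$ and mean of absolute value at most $2(1-\rho)\le2\eta$. The function $\chi$ is nondecreasing, left-continuous and zero on $(-\infty,0]$. For $t\in(0,1]$ it satisfies $\chi(t)\ge\psi(\varphi(3)t/8)\ge c\psi(t)$. Writing $\chi(t)=\mu([0,t))$, the conditional difference is
$$
\mathbb E\{\chi(D+\varepsilon)-\chi(D)\}=\int\Pr(t-\varepsilon<D\le t)\,\mu(dt).
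$$

Let $a=\varepsilon\vee\eta$ and $t\in[0,a)$. If $\eta=0$, the probability is one. Otherwise $(t-\varepsilon,t]$ meets $[-\eta,\eta]$ in length at least $\varepsilon\wedge\eta$, and the density of $D$ there is at least $\varphi(3)/\eta$. In either case the probability is at least $\varphi(3)\varepsilon/a$. The integral is thus at least $\varphi(3)\varepsilon\chi(a)/a\ge c\,\omega(\varepsilon)$. ∎

## S2. Proofs of the Lower Bounds

### S2.1 A Family with Costly Controls

Fix $\varepsilon\in(0,1]$ and put $s=S-1$. For $b\in\{0,1\}$, let $w_b$ be the mean of $F_0$ minus $\beta h(F_0,G_{b\varepsilon})$. Put $\bar w=(w_0+w_1)/2$ and $\Delta=w_0-w_1$. Outside an event of probability $\Phi(-1)<0.16$, the law $F_0$ gives outcome one and no harm. With Lemma S1, this yields
$$
0.68\le\bar w\le1,\qquad c\beta\omega(\varepsilon)\le\Delta\le0.16.
$$

The model indexed by $\theta\in\{0,1\}^s$ has $s$ active states and an absorbing state with outcome zero. The initial state is uniform over the active states. At active state $j$:

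- Action $0$ has outcome law $G_{\theta_j\varepsilon}$ and leads to the absorbing state.
- Action $1$ has outcome law $F_0$ and leads to a uniform active state.
- Action $2$ has the sure outcome $\bar w$ and leads to a uniform active state.

Further actions are copies of action $2$ and are counted with it. Action $2$ causes no harm, since control outcomes are at most $1/8$.

Call $V^*(x)-Q^*(x,a)$ the gap of $(x,a)$. Action $1$ is optimal at $j$ when $\theta_j=0$, and action $2$ is optimal when $\theta_j=1$. The wrong treatment has gap $\Delta/2$. The control has gap at least $H\bar w-1/8\ge H/2$. For the harm rate at $\rho=1$, we have $\Delta=\beta\Phi(-1)$ for every $\varepsilon$, as claimed after Theorem 1.

For a policy $\pi$, let $q(j,a)=\sum_t\gamma^t\Pr^\pi(X_t=j,A_t=a)$. These numbers do not depend on $\theta$, because an individual is absorbed as soon as an outcome depending on $\theta$ is seen. Put
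$$
q_0(\pi)=\sum_jq(j,0),\qquad p_j(\pi)=s\,q(j,2)/H.
$$

**Lemma S2.** Every policy satisfies $p_j(\pi)\in[0,1]$ and
$$
J^*-J(\pi)\ge\frac H4q_0(\pi)+\frac{H\Delta}{2s}\sum_j|p_j(\pi)-\theta_j|.\tag{S2}
$$

**Proof.** The total active occupancy $\bar q$ solves $\bar q=1+\gamma(\bar q-q_0)$ and is divided equally among the active states. Thus $\sum_aq(j,a)=H(1-\gamma q_0)/s$, which gives $p_j\le1$.

If $\theta_j=0$, the wrong treatment has occupancy $Hp_j/s$. If $\theta_j=1$, it has occupancy $H(1-p_j)/s-\gamma Hq_0/s-q(j,0)$. Since $\gamma H+1=H$, the total occupancy of wrong treatments is at least $(H/s)\sum_j|p_j-\theta_j|-Hq_0$.

By the performance difference identity (Kakade and Langford, 2002), $J^*-J(\pi)$ is the sum of the gaps weighted by occupancy. The resulting coefficient of $q_0$ is at least $H/2-H\Delta/2\ge H/4$. ∎

**Lemma S3.** Let $\theta$ be uniform, and let $\bar n$ be the expected number of control observations at active states under this prior. If $\bar n\le s/\varepsilon^2$, every policy $\hat\pi$ computed from the data has average expected loss $J^*-J(\hat\pi)$ at least $H\Delta/8$.

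**Proof.** This is Assouad's argument. Let $\theta^j$ be $\theta$ with coordinate $j$ flipped. The chain rule gives
$$
\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta^j})\le\varepsilon^2\,\mathbb E_\theta n(j,0)/2.
$$
By the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^j})$ over $\theta$ and $j$ is at most $\{\varepsilon^2\bar n/(4s)\}^{1/2}\le1/2$.

The expected errors of $p_j(\hat\pi)$ as an estimate of the $j$th coordinate, under $\theta$ and $\theta^j$, sum to at least $1-\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^j})$. The average error is therefore at least $1/4$. Apply (S2). ∎

### S2.2 Proof of Theorem 1

Apply Lemma S3 with $\varepsilon=\sqrt{s/n_0}$, and use $s\ge S/2$ and (1). ∎

### S2.3 Proof of Theorem 2

*First term.* Take $\varepsilon=\varepsilon_*$. In the trial, $\bar n=\sum_i\mathbb E q_0(\pi_i)$. If $\bar n>s/\varepsilon_*^2$, then (S2) gives average regret at least $Hs/(4\varepsilon_*^2)\ge H\Gamma/8$. Otherwise Lemma S3 applies to each $\pi_i$, and the average regret is at least $NH\Delta/8\ge cH\Gamma$. Only the control laws vary within this family.

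*Second term.* We adapt the argument of Auer et al. (2002). Let the initial state and all next states be uniform over the $S$ states, regardless of the action. Every control has law $G_0$. At each state $j$, one treatment $a_j$, chosen independently and uniformly, has law $F_0$. The other treatments have law $F_{-\varepsilon}$, where
$$
\varepsilon^2=\min\{1,(K-1)S/(24HN)\}.
$$
The law $F_{-\varepsilon}$ has smaller mean than $F_0$, and the control has mean at most $1/8$. By Lemma S1, every action other than $a_j$ has gap at least $c\beta\omega(\varepsilon)$.

Condition on the exit times and the state sequence, which do not depend on the actions. Let $\tau_j$ be the number of visits to $j$. Compare with the model in which $a_j$ also has law $F_{-\varepsilon}$. The chain rule and Pinsker's inequality, averaged over $a_j$, bound the expected number of correct choices at $j$ by
$$
\frac{\tau_j}{K-1}+\frac{\varepsilon\tau_j}{2}\sqrt{\frac{\tau_j}{K-1}}.
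$$
This is at most $3\tau_j/4$ when $\tau_j\le6\bar\tau$, where $\bar\tau=\mathbb E\tau_j=HN/S\ge1$.

The total number of steps has second moment at most $2(HN)^2$. Hence $\mathbb E\tau_j^2\le\bar\tau+2\bar\tau^2\le3\bar\tau^2$, and so $\mathbb E[\tau_j\mathbb I(\tau_j\le6\bar\tau)]\ge\bar\tau/2$. The expected number of wrong choices is thus at least $HN/8$. Together with (1), this gives the second term.

The larger of the two lower bounds is at least half their sum. ∎

### S2.4 Proof of Proposition 1

Let $h_t=\Pr(Z'-Z+t>0)$ be the harm rate of $\mathcal N(\mu,1)$ relative to $\mathcal N(\mu+t,1)$. Since $Z'-Z$ has variance at most $2\eta^2$, we have $h_\varepsilon-h_0\ge c\min(1,\varepsilon/\eta)=c\,\omega(\varepsilon)$.

Take $s=\lfloor S/2\rfloor-1\ge S/5$. Use states $x_j,y_j$ for $j\le s$, a state $z$, and an absorbing state. Any remaining state is an unreachable copy of the absorbing state. Starting or restarting means moving to a uniform $x_j$. The outcome means and transitions are as follows.

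| State | Action $0$ | Action $1$ |
|---|---|---|
| $x_j$ | mean $0$, go to $z$ | mean $0$, go to $y_j$ |
| $y_j$ | mean $27+\theta_j\varepsilon$, absorb | mean $27$, restart |
| $z$ | mean $\bar w/\gamma$, restart | mean $\bar w/\gamma$, restart |
| absorbing | mean $0$, stay | mean $0$, stay |

Here $w_b=-\beta h_0+\gamma(27-\beta h_{b\varepsilon})$ and $\bar w=(w_0+w_1)/2$. Thus $\bar w\ge12$ and $\bar w/\gamma\le27$. At $z$ and at the absorbing state, both actions have the same law, so evaluating action $1$ there as if it were action $0$ can only reduce regret.

Pairs of steps now form the problem of Section S2.1, with discount $\gamma^2$ and horizon $H'=1/(1-\gamma^2)\ge H/2$. The action pairs $(1,0)$, $(1,1)$ and $(0,0)$ play the roles of actions $0$, $1$ and $2$. We have $\Delta=\gamma\beta(h_\varepsilon-h_0)\in[c\beta\omega(\varepsilon),1]$.

The pair $(1,0)$ has utility at most $\bar w+2$. Its gap is therefore at least $\gamma^2H'\bar w-2\ge H'$. The proof of Lemma S2 gives (S2) with $H'$ in place of $H$, since $H'-H'\Delta/2\ge H'/4$.

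Only control observations at the states $y_j$ are informative, so Lemma S3 holds with $\bar n$ counting these. Their expected number for individual $i$ is $\gamma\,\mathbb Eq_0(\pi_i)\le\mathbb Eq_0(\pi_i)$. The proofs of Theorem 1 and of the first term of Theorem 2 now apply. ∎

## S3. Proof of the Upper Bound

### S3.1 Proof of Theorem 3

For each $(x,a)$, draw in advance an independent sequence of outcomes and next states, revealed one entry per use. Throughout, $k$ ranges over powers of two. From the first $k$ entries, define
$$
\xi_k(x,a)=d(\hat F_{x,a},F_{x,a})+S^{-1/2}\|\hat P(\cdot\mid x,a)-P(\cdot\mid x,a)\|_1.
$$
The second term is at most the Euclidean norm of an average of $k$ independent centered vectors of norm at most $\sqrt2$. Its fourth moment is at most $12/k^2$. With Proposition 2, this gives
$$
\mathbb E\,\xi_k(x,a)^4\le C/k^2.\tag{S3}
$$

Suppose $n(x,0)\ge m$ and $n(x,a)\ge1$. Proposition 2 gives, simultaneously for all $V\in[0,H]^S$,
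$$
|(\hat R+\gamma\hat PV-R-\gamma PV)(x,a)|\le\Omega\big(\xi_{k(x,a)}(x,a)\big)+11\beta\,\omega\big(\xi_{k(x,0)}(x,0)\big).\tag{S4}
$$
If instead $n(x,0)<m$, the penalty is omitted from $\hat R$. The expression inside the absolute value is then at least $-\Omega(\xi_{k(x,a)}(x,a))$. By (1),
$$
\Omega(t)\le\Omega_0\max(1,\sqrt M\,t),\qquad\omega(t)\le\omega(\varepsilon_*)\max(1,\sqrt m\,t).\tag{S5}
$$
Put $B=\Omega_0+\beta\omega(\varepsilon_*)$. By (2) and the definition of $\Omega_0$, it suffices to bound the regret by $CHNB$.

*Step 1: optimism in expectation.* Define
$$
\mathcal E(x,a)=\sum_k\{\Omega(\xi_k(x,a))-b_k\}_++11\beta\sup_{k\ge m}\omega(\xi_k(x,0)).
$$
By (S5), the $k$th summand is at most $\Omega_0\{\sqrt M\xi_k-(M/k)^{3/4}\}_+$. For $k\le M$, the inequality $(y-b)_+\le y^4/b^3$ and (S3) bound its expectation by $C\Omega_0(k/M)^{1/4}$. For $k>M$, its expectation is at most $C\Omega_0(M/k)^{1/2}$. Both series are geometric. The supremum is at most $\omega(\varepsilon_*)(1+\sqrt m\sum_{k\ge m}\xi_k)$. Hence $\mathbb E\,\mathcal E(x,a)\le CB$.

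Since $R+\gamma P\hat V\le H$, at every time and for every pair, including unused pairs,
$$
\hat V(x)\ge R(x,a)+\gamma P\hat V(x,a)-\mathcal E(x,a).
$$
Take $a=\pi^*(x)$ and iterate. This gives $\hat V\ge V^*-\sum_{t\ge0}(\gamma P^{\pi^*})^t\mathcal E^{\pi^*}$, where $\mathcal E^{\pi^*}(x)=\mathcal E(x,\pi^*(x))$. The matrix $P^{\pi^*}$ is not random, so each coordinate of the subtracted vector has mean at most $CHB$.

Number all steps of the trial consecutively, and let $t_i$ be the first step of individual $i$. The initial state $X_{t_i}$ is independent of $\hat V_{t_i}$. Therefore
$$
NJ^*\le\mathbb E\sum_i\hat V_{t_i}(X_{t_i})+CHNB.\tag{S6}
$$

*Step 2: telescoping.* Let $\tau$ be the total number of steps, so $\mathbb E\tau=HN$. The function $\hat V$ changes only when a count reaches a power of two. The number $L$ of such steps satisfies $L\le2\sum_{x,a}\sqrt{n(x,a)}\le2\sqrt{SK\tau}$, using the final counts. Consequently,
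$$
H\,\mathbb EL\le2H^{3/2}\sqrt{SKN}\le2HN\Omega_0.
$$

Let $X_t'$ be the next state, and let $I_t$ indicate that the individual continues. Telescoping within each individual gives
$$
\sum_i\hat V_{t_i}(X_{t_i})\le\sum_{t\le\tau}\{\hat V_t(X_t)-I_t\hat V_t(X_t')\}+HL.
$$
Given the past and $(X_t,A_t)$, the mean of $I_t\hat V_t(X_t')$ is $\gamma P\hat V_t(X_t,A_t)$. The regret equals $NJ^*-\mathbb E\sum_{t\le\tau}R(X_t,A_t)$. By (S6), it is at most $CHNB+\mathbb E\sum_{t\le\tau}\delta_t$, where
$$
\delta_t=\hat V_t(X_t)-R(X_t,A_t)-\gamma P\hat V_t(X_t,A_t)\le2H.
$$

*Step 3: forced steps and first uses.* State $x$ has at most $m+1+v(x)/\ell$ forced steps, with $v(x)$ evaluated at the end of the trial. Their expected total is at most $S(m+1)+HN/\ell\le3Sm\le6\Gamma$. They contribute at most $12H\Gamma\le12HNB$.

There are at most $L$ first uses of a pair. They contribute at most $4HN\Omega_0$.

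*Step 4: the remaining steps.* At these steps the action is greedy and $k(x,0)\ge m$. By (S4),
$$
\delta_t\le b_{k(x,a)}+\Omega\big(\xi_{k(x,a)}(x,a)\big)+11\beta\,\omega\big(\xi_{k(x,0)}(x,0)\big).\tag{S7}
$$
When $k(x,a)=k$, the first two terms sum to at most $\Omega_0(4+\zeta_k)$ by (S5), where
$$
\zeta_k=\begin{cases}(M/k)^{3/4}+\sqrt M\,\xi_k(x,a),&k\le M,\\ M^2\xi_k(x,a)^4,&k>M.\end{cases}
$$
A pair is used at most $k$ times while $k(x,a)=k$, and (S3) gives $\sum_kk\,\mathbb E\zeta_k\le CM$. These terms contribute at most $\Omega_0(4HN+CSKM)\le CHN\Omega_0$.

For the last term of (S7), consider an unforced step at $x$ with $k(x,0)=k$. It requires $v(x)\le\ell\{n(x,0)-m\}<2\ell k$. Since $\ell k\ge\ell m\ge1$, there are at most $3\ell k$ such steps. Also, $\omega(\xi_k)\le\omega(\varepsilon_*)(1+m^2\xi_k^4)$ by (S5). The contribution is therefore at most
$$
11\beta\omega(\varepsilon_*)\Big\{HN+S\sum_{k\ge m}3\ell k\,\frac{Cm^2}{k^2}\Big\}\le C\beta\omega(\varepsilon_*)(HN+S\ell m)\le CHNB.
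$$
This completes the proof. ∎

### S3.2 Proof of Corollary 1

The condition on $N$ implies $\beta N\ge S$. Since $\omega(\varepsilon)\ge\varepsilon$ on $(0,1]$, equation (2) gives $\Gamma\ge(\beta^2S)^{1/3}N^{2/3}$. The condition on $N$ then gives $H^{3/2}S\sqrt{KN}\le H\Gamma$, so Theorems 2 and 3 match.

For (a), solving (2) gives $\Gamma=\min\{\beta N,S^{1/3}(\beta N/\eta)^{2/3}\}$, and $1-\rho\le\eta^2\le2(1-\rho)$.

For (b), $\Gamma=(\beta^2S)^{1/3}N^{2/3}$, and the second term is at most $\beta\sqrt{HSKN}\le H\Gamma$.

For (c), $\Gamma=S^{\alpha/(2+\alpha)}(\beta N)^{2/(2+\alpha)}$. The second term has exponent $1-\alpha/2\le2/(2+\alpha)$. ∎

## S4. Proof of Theorem 4

Constants in this section may depend on everything except $N$. Let $W(F,G)=\mathbb E\,u(Y-Y')$, where $Y\sim F$ and $Y'\sim G$ are coupled as in Assumption 2. This is the utility of a treatment minus that of the control. The function $u$ is continuous, $u(0)=0$, and $u(t')-u(t)\ge t'-t$ for $t'\ge t$.

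**Part (a).** If $u$ is linear, utility differences are a positive multiple of differences in mean outcomes. In the exponential case with $\rho=0$, define
$$
\iota_a=-\lambda^{-1}\mathbb Ee^{-\lambda Y(a)}\quad(a\ne0),\qquad\iota_0=-\lambda^{-1}/\mathbb Ee^{\lambda Y(0)}.
$$
Independence gives $R(a)-R(0)=\kappa\,\mathbb Ee^{\lambda Y(0)}(\iota_a-\iota_0)$.

In both cases, regret is at most a constant times the regret for an index. Each index is a Lipschitz function of the mean of a bounded variable observed under its own action. Hoeffding's inequality gives confidence intervals of width $C\sqrt{\log N/n}$ after $n$ uses, valid simultaneously with probability at least $1-1/N$. Try each action once and then choose the largest upper endpoint. On that event, each loss is at most a constant times the chosen width. The widths sum to $O(\sqrt{KN\log N})$.

**Part (b).** Assume $\liminf_NN^{-2/3}\mathcal R_N=0$. We show that one of the cases in (a) holds.

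Let $\delta_y$ denote a point mass. The map $y\mapsto W(\delta_y,G)$ is continuous and increases with slope at least one. Hence there is a unique certainty equivalent $y(F,G)\in[0,1]$ with $W(\delta_{y(F,G)},G)=W(F,G)$.

*Step 1: certainty equivalents cannot depend on the control.* Let $G^t=(1-t)G+tG'$, and suppose $W(F,G^t)>0$ for all $t\in[0,1]$. We claim that $y(F,G^t)$ is constant.

Weak convergence implies almost-everywhere convergence of quantile functions. So $W(F,G^t)$ is continuous in $t$ and has a positive minimum $w$. By the slope bound, $y(F,G^t)$ is also continuous. If it is not constant, it differs at two interior points.

Divide the interval between these points into $L=\lceil N^{1/3}\rceil$ equal parts. Some adjacent grid points $t,t'$, in one order or the other, satisfy $y(F,G^t)-y(F,G^{t'})\ge c_1/L$. Data processing from Bernoulli variables gives $\mathrm{KL}(G^t,G^{t'})\le C_1/L^2$.

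Give treatment $1$ the law $F$. Give every other treatment the sure outcome halfway between these two certainty equivalents. Under control law $G^t$, treatment $1$ beats the others by at least $c_1/(2L)$. Under $G^{t'}$, it loses to them by at least that much. In both models, the control has gap at least $w$.

If the learner takes the control at least $L^2/(2C_1)$ times in expectation in the first model, its regret is at least $wL^2/(2C_1)$. Otherwise the two laws of the data are within total variation $1/2$, and the two regrets sum to at least $(N/2)\min\{w,c_1/(2L)\}$. Either way, $\mathcal R_N\ge cN^{2/3}$ for all $N$. This contradiction proves the claim.

*Step 2: $u$ is linear or exponential.* Fix $b\in[0,1)$. If $\mathbb Eu(Y-b)>0$, then $W(F,\cdot)$ is positive on the segment from $\delta_0$ to $\delta_b$. Step 1 gives $y(F,\delta_b)=y(F,\delta_0)$.

Define $T$ on $[0,u(1)]$ by $T(u(y))=u(y-b)$. We have shown that $\mathbb ET(\xi)=T(\mathbb E\xi)$ for every random variable $\xi$ in this interval with $\mathbb ET(\xi)>0$. Taking laws supported in $(u(b),u(1)]$ shows that $T$ is affine there. Next take a law with small mass at an arbitrary point and the remaining mass at $u(1)$. This shows that the same affine formula holds throughout. Thus
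$$
u(y-b)=\sigma(b)u(y)+u(-b),\qquad y\in[0,1],\ b\in[0,1),
$$
where $\sigma(b)=\{u(1-b)-u(-b)\}/u(1)$ is positive and continuous.

Comparing increments under two successive shifts gives $\sigma(b+b')=\sigma(b)\sigma(b')$ when $b+b'<1$. Hence $\sigma(b)=e^{\lambda b}$ for some real $\lambda$. The atomless measure $e^{\lambda y}\,du(y)$ then gives the same mass to $E$ and $E-b$, for every Borel set $E\subset[0,1]$ and every $b\in[0,1)$. It is therefore a positive multiple of Lebesgue measure on $[-1,1]$. Consequently $u(t)=\kappa\int_0^te^{-\lambda y}\,dy$.

*Step 3: the exponential case requires independence.* Suppose $\lambda\ne0$ and $\rho>0$. Let $F$ be uniform on $[1/2,1]$ and $G$ uniform on $[0,1/4]$. Then $W(F,\cdot)$ is positive on the segment from $\delta_0$ to $G$. Step 1 gives $y(F,G)=y(F,\delta_0)$, which says that
$$
\mathbb E[e^{-\lambda Y}e^{\lambda Y'}]=\mathbb Ee^{-\lambda Y}\,\mathbb Ee^{\lambda Y'}.
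$$
But $e^{-\lambda Y}$ and $\mathbb E[e^{\lambda Y'}\mid Z]$ are strictly monotone functions of $Z$ in opposite directions. Their covariance is strictly negative, a contradiction. Hence $\lambda=0$ or $\rho=0$. ∎
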